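# Aggregate Programs with Disequalities: Lower Bounds for Counting and Finite-State Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and You represent aggregates by conjunctions of weight constraints with auxiliary atoms, and handle $COUNT\neq k$ by distinguishing cases. We prove unconditional lower bounds for such representations, and for richer ones in which disequalities are built in.

Consider a conjunction over $n$ atoms whose members are weight constraints with real weights, arbitrary conditions on counts or on sums with integer weights up to $n^{1/2-\varepsilon}$, and arbitrary aggregates that read the predicates in a common order using $n^{1-\varepsilon}$ states. If it has at most $n^{c\log\log n}$ members, where $c>0$ depends on $\varepsilon$, then its correlation with the generalized inner product of about $\sqrt{\log n}$ predicates is $2^{-n^{\Omega(1)}}$. Hence counting the common elements of these predicates takes $n^{\Omega(1)}$ auxiliary atoms in every polynomial-size encoding by such constraints. The same holds for polynomial-size programs with at most one one-sided or small-weight aggregate per rule.

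The method also shows that a function in P requires size $n^{\Omega(\log n)}$ as a majority of conjunctions of symmetric gates without repeated inputs. Finally, we show that disequalities add power: a conjunction of aggregates $COUNT\neq k$ takes $n^{\Omega(1)}$ auxiliary atoms in every polynomial-size weight constraint encoding. Representations that use $SUM\neq k$ or $AVG\neq k$ with large weights are not covered.

**Keywords:** Aggregates, Weight Constraints, Auxiliary Atoms, Symmetric Gates, Communication Complexity.

## 1 Introduction

Aggregates let an answer set program state a condition on a whole set of atoms. A solver may implement each aggregate separately, or translate all of them into a few basic constraints. Liu and You (2011) develop the second approach. They encode an aggregate by a conjunction of weight constraints, possibly over auxiliary atoms, and give linear-size encodings for most standard aggregates.

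The operator $\neq$ is the exception in their work. The aggregate $COUNT\neq k$ is replaced by the two cases $<$ and $>$, so that many such aggregates in one body produce exponentially many cases. The aggregates $SUM\neq k$ and $AVG\neq k$ are left open. This raises two questions. Can the cases be avoided without many auxiliary atoms? And if disequalities are added to the target language, what still cannot be represented compactly?

The second question is not one about convex sets. A conjunction of aggregates $COUNT\neq k$ can confine a count to any set of values. It can therefore state a system of congruences with many different moduli, or any other system of symmetric conditions. Even for a single fixed composite modulus, lower bounds for such systems required a separate theory (Chattopadhyay and Wigderson 2009).

We answer the second question for a class of *admissible* constraints. It contains one-sided weight constraints with real weights, all conditions on sums with small integer weights, and all aggregates that can be evaluated with somewhat fewer than $n$ states. We show that the aggregate
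$$COUNT(\{X\mid p_1(X),\dots,p_K(X)\})=k,\qquad K=\Theta(\sqrt{\log n}),$$
has no polynomial-size encoding by these constraints with $n^{o(1)}$ auxiliary atoms (Theorem 3). The bound extends to programs with recursion, negation and choice, provided that few rules combine several aggregates or put two bounds on a sum with large weights (Theorem 4). In circuit terms, we obtain an $n^{\Omega(\log n)}$ lower bound for $\mathrm{MAJ}\circ\mathrm{AND}\circ\mathrm{SYM}$ circuits whose symmetric gates have no repeated inputs (Theorem 5). We know of no earlier superpolynomial bound for these circuits and a function in P, even with an OR gate on top.

We then answer the first question in the negative (Theorem 6). It follows that polynomial-size $\mathrm{OR}\circ\mathrm{AND}\circ\mathrm{THR}$ circuits are not closed under complement.

All of these results come from one decomposition (Theorem 1). Its idea is as follows. Constraints that are violated often can be checked directly, and few such checks are needed. A constraint that is violated rarely can be violated only when one half of the input is unusual. A party who sees that half learns a good deal about which constraint is violated. With $m$ constraints there are only $\log m$ bits to learn, so repeated halving exposes the violation.

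Section 2 fixes notation and states the two known results that we use. Section 3 proves the decomposition. Sections 4 and 5 apply it to the second and the first question. Section 6 discusses earlier work, and Section 7 lists what remains open.

## 2 Preliminaries

All programs are ground. We identify a set of atoms with a 0/1 vector, and a constraint with the set of its models. Logarithms written $\log$ have base 2.

### 2.1 Aggregates and Their Encodings

A *weight constraint* $l\,[S]\,u$ requires the total weight of the true literals in $S$ to lie between $l$ and $u$. Weights are real numbers. The constraint is *one-sided* if a bound is absent, and *two-sided* otherwise.

A *standard aggregate* compares the $SUM$, $COUNT$, $AVG$, $MIN$ or $MAX$ of the values of the true atoms with a constant $k$, by one of $=,\neq,<,\leq,>,\geq$. As Liu and You do, we read $AVG$ as a $SUM$ with the values shifted by $-k$ and the constant replaced by 0. A $SUM$, $COUNT$ or $AVG$ aggregate whose operator is not $\neq$ is treated as a weight constraint. The *weight of an atom* is its coefficient in the sum after all its occurrences have been merged.

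**Definition 1.** An *encoding* of a constraint $A$ consists of $t$ auxiliary atoms and $s$ conjunctions of constraints, called *cases*. A set $I$ of atoms of $A$ must satisfy $A$ iff some extension of $I$ by auxiliary atoms satisfies some case. The *length* of the encoding is the largest number of members of a case.

The encodings of Liu and You have $s=1$ and use only weight constraints. An encoding with $t=0$ is a set of $s$ rules with a common head.

### 2.2 Stable Models and Answer Sets

A rule has a weight constraint as its head, which includes the case of an atom or of falsity. Its body consists of literals, weight constraints and standard aggregates.

The least fixpoint definitions of the two semantics can be restated in one form. A model $M$ of a program is accepted if its atoms can be listed so that each occurs positively in the head of a rule whose body *holds from $R$ to $M$*, where $R$ is the set of earlier atoms.

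- For *answer sets* (Son et al. 2007), a body holds from $R$ to $M$ if every set between $R$ and $M$ satisfies it.
- For *stable models* (Simons et al. 2002), the body consists of weight constraints with nonnegative weights. Each upper bound must hold in $M$. Each lower bound must be reached by the positive literals in $R$ together with the negative literals true in $M$.

In both cases a body that holds from $R$ also holds from any larger subset of $M$.

### 2.3 Rectangles and Cylinder Intersections

Let $\Omega=\Omega_1\times\dots\times\Omega_K$ be a product of finite nonempty sets, with $K\geq2$, and let $\mu$ be the uniform measure on it. The coordinates $x_r$ of a point are its *blocks*.

An *$r$-rectangle* is a set defined by a condition on $x_r$ and a condition on the remaining blocks. Suppose that two parties, one holding $x_r$ and the other holding the rest, can decide membership in a set by exchanging $L$ bits. Then the set is a disjoint union of at most $2^L$ $r$-rectangles, one for each accepting transcript.

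A *cylinder intersection* is a set $C_1\cap\dots\cap C_K$ where membership in $C_r$ does not depend on $x_r$. Any intersection of rectangles is a cylinder intersection.

For $x_1,\dots,x_K\in\{0,1\}^\ell$, the *generalized inner product* $GIP_{K,\ell}(x)$ is $(-1)^j$, where $j$ is the number of positions at which all $K$ vectors have a 1.

**Proposition 1 (Babai et al. 1992).** Every cylinder intersection $C$ satisfies $|\mathbb E[1_C\cdot GIP_{K,\ell}]|\leq\exp(-\ell/4^K)$.

The second result is needed only in Section 5.

**Proposition 2 (Sherstov 2016; see also Rao and Yehudayoff 2015).** For all $K\geq 2$ and $\lambda\geq1$ there are distributions $\pi_0,\pi_1$ on $K$-tuples of subsets of $\{1,\dots,\lambda\}$ with the following properties. The sets of a tuple drawn from $\pi_z$ have exactly $z$ common elements. If $b\ge1$ tuples are arranged so that block $r$ holds the $r$-th set of each, then every cylinder intersection $C$ satisfies
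$$\Big|\,\mathbb E_{z\in\{0,1\}^b}\big[(-1)^{|z|}\,(\pi_{z_1}\times\dots\times\pi_{z_b})(C)\big]\Big|\leq\big(2^K/\sqrt\lambda\big)^b .$$

## 3 Relating Conjunctions with Rectangles

This section shows that a long conjunction of constraints is, up to a very small error, an intersection of $K$ sets that each consist of few rectangles. We first describe the constraints, then a procedure that searches for a violated one.

### 3.1 Clauses

**Definition 2.** A *threshold constraint* has the form $\sum_r\phi_r(x_r)\leq\theta$, where the $\phi_r:\Omega_r\to\mathbb R$ are arbitrary.

A *$\rho$-state constraint* is given by a set $\Sigma$ of at most $\rho$ states, an initial state $s_0$, a set of accepting states, and maps $\tau_r:\Sigma\times\Omega_r\to\Sigma$. The *run* on $x$ is the sequence $s_r=\tau_r(s_{r-1},x_r)$, and $x$ satisfies the constraint if $s_K$ is accepting.

A *$\rho$-clause* is the disjunction of a threshold constraint and a $\rho$-state constraint. Either part may be unsatisfiable.

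**Example 1.** A one-sided weight constraint is a threshold constraint. So is its disjunction with any number of literals: subtract a large number from $\phi_r$ when one of these literals is true in block $r$.

Any condition on an integer sum modulo $\rho$ is a $\rho$-state constraint, as is any ordered decision diagram of width $\rho$ that reads the blocks in order. A $MIN$ or $MAX$ aggregate needs four states. They record that no value has been seen, or how the extreme value so far compares with $k$. □

A *box* is a nonempty product $B=A_1\times\dots\times A_K$ with $A_r\subseteq\Omega_r$. Given functions $\phi_r$, a *level set* is a set $\{x:\sum_{r\in H}\phi_r(x_r)>\theta\}$, for any set $H$ of blocks and any $\theta$. Level sets are nearly unions of a few boxes.

**Lemma 1.** Let $B$ be a box and $J$ a positive integer. Each side $A_r$ can be cut into at most $2J$ classes, depending only on $A_r$, $\phi_r$ and $J$, so that the following holds. For every level set, the resulting sub-boxes that meet both it and its complement have total measure at most $K/J$ in $B$.

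*Proof.* For $a\in A_r$, let $F(a)$ be the fraction of $A_r$ on which $\phi_r$ is smaller than $\phi_r(a)$. Group the elements by $\lfloor JF(a)\rfloor$, and split off from each group the elements of largest value. Each resulting class has constant $\phi_r$ or has measure below $1/J$ in $A_r$. Different classes occupy disjoint intervals of values.

Let $\phi_r^-(a)$ and $\phi_r^+(a)$ be the least and greatest values in the class of $a$. For every $\theta$, at most one class has $\phi_r^-\leq\theta<\phi_r^+$, and its measure is below $1/J$. Now replace $\phi_r^-$ by $\phi_r^+$ in one block at a time. Since the blocks are independent,
$$\mu\Big(\sum_{r\in H}\phi_r^-\leq\theta<\sum_{r\in H}\phi_r^+\ \Big|\ B\Big)\leq K/J .$$
This event is the union of the sub-boxes in question. □

From now on $K=2^T$ with $T\geq1$. Repeatedly halving the interval $\{1,\dots,K\}$ gives a binary tree. We call its intervals of size at least two *nodes*. A node $G$ has a left half $G_0$ and a right half $G_1$. The *path to $r$* consists of the $T$ nodes that contain $r$. A box is *at $G$* if its sides outside $G$ are singletons.

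The next lemma says that a rare violation can be blamed on one of the halves.

**Lemma 2.** Let $B$ be a box at $G$, and let $V$ be the complement of a $\rho$-clause, with $\mu(V\mid B)\leq\delta$. There are sets $E_0,E_1\subseteq B$ such that $V\cap B\subseteq E_0\cup E_1$ and, for $c=0,1$:

1. $\mu(E_c\mid B)\leq\sqrt{\rho\delta}$;
2. membership in $E_c$ depends only on the blocks in $G_c$;
3. among the points of $B$ with given maps $\tau_r(\cdot,x_r)$, $r\in G$, the set $E_c$ coincides with a level set of the clause's functions $\phi_r$.

*Proof.* Identify $B$ with $B_0\times B_1$, where $B_c$ is the product of the sides in $G_c$. Put $\psi_c=\sum_{r\in G_c}\phi_r$. For a state $s$, let $R_0^s$ be the set of elements of $B_0$ after which the run is in state $s$. Let $R_1^s$ be the set of elements of $B_1$ that lead from $s$, through the fixed later blocks, to a non-accepting state.

The sets $V^s=V\cap(R_0^s\times R_1^s)$ partition $V\cap B$. Write $v_s=\mu(V^s\mid B)$. For $a\in R_c^s$ define
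$$p_c^s(a)=\frac{|\{a'\in R_c^s:\psi_c(a')\geq\psi_c(a)\}|}{|B_c|}.$$
Suppose $(a_0,a_1)\in V^s$. Every pair in $R_0^s\times R_1^s$ whose values of $\psi_0$ and $\psi_1$ are at least as large also lies in $V^s$. Hence $p_0^s(a_0)\,p_1^s(a_1)\leq v_s$, and one of the factors is at most $\sqrt{v_s}$.

Let $E_c^s=\{a\in R_c^s:p_c^s(a)\leq\sqrt{v_s}\}$. This is the intersection of $R_c^s$ with a level set. If it is nonempty, its measure is the value of $p_c^s$ at an element with least $\psi_c$, and so is at most $\sqrt{v_s}$.

Let $E_c$ consist of the points whose $c$-th half lies in $\bigcup_sE_c^s$. Item 1 follows from $\sum_s\sqrt{v_s}\leq\sqrt{\rho\delta}$, and item 2 is immediate. For item 3, the maps determine membership in every $R_c^s$, and a union of level sets of $\psi_c$ is again one. □

### 3.2 Searching for a Violated Clause

Let $X$ be the intersection of $m\geq1$ $\rho$-clauses, with complements $V_1,\dots,V_m$. Fix $D\geq1$ and a set $Y\subseteq\Omega\setminus X$ with $\mu(Y)\geq e^{-D}$. Let $\nu$ be the uniform measure on $Y$. Put
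$$\beta=2^{-10}(4m)^{-4/T},\qquad \delta=\frac{\beta^2}{\rho},\qquad J=\Big\lceil \frac{2K}{\delta}\Big\rceil,\qquad Q=\frac{16K(D+1)}{\delta}.$$

The procedure keeps a box $B$ at the current node $G$, and this box contains the input $x$. A *query* of clause $i$ partitions $B$ into boxes and replaces $B$ by the one containing $x$. There are two kinds.

- A *short query* has charge 1. It partitions $B$ according to the run of clause $i$, and cuts each resulting box as in Lemma 1, using the functions $\phi_r$ of that clause.
- A *long query* has charge $\rho$. It partitions $B$ according to the whole maps $\tau_r(\cdot,x_r)$ of clause $i$, and then cuts in the same way.

The procedure starts at the root with $B=\Omega$. At each node it repeatedly takes the first applicable step below, always choosing the least suitable $i$.

1. If $B\subseteq V_i$ for some $i$, *reject* and stop.
2. If $B\cap Y=\emptyset$, or the charges at this node total at least $Q$, *give up* and stop.
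3. If $\mu(V_i\mid B)>\delta$ for some $i$, make a short query of clause $i$.
4. Otherwise Lemma 2 gives sets $E_{i,0},E_{i,1}$ of measure at most $\beta$ in $B$, for every $i$. If $\nu(E_{i,c}\mid B)>4\beta$ for some $i$ and $c$, make a long query of clause $i$.
5. Otherwise the node is *settled*. For each half of $G$ that is a node, start a separate branch there. Its box is obtained from $B$ by fixing the blocks of the other half to their values in $x$.

Stopping affects only the current branch. We say that $x$ is *rejected on a path* if some node of the path rejects. No point of $X$ is ever rejected.

**Lemma 3.** At least half of the points of $Y$ are rejected on all but at most $K^{5/6}$ of the $K$ paths.

*Proof.* Draw $x$ from $\nu$. Along a fixed path, all points of the current box have the same history. Given this history, $x$ is therefore uniform in $Y\cap B$.

*Giving up is unlikely.* For a box that meets $Y$, define its potential to be 0 if it lies inside some $V_i$, and
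$$1+\ln\frac{|B|}{|Y\cap B|}$$
otherwise. The potential is nonnegative and starts at no more than $D+1$.

Suppose a box of positive potential is partitioned into parts with conditional measures $\mu_j$ and $\nu_j$. The expected potential falls by at least $\sum_j\nu_j\ln(\nu_j/\mu_j)$ plus the total $\nu_j$ of the parts lying inside some $V_i$. Relative entropy is at least $\sum_j(\sqrt{\nu_j}-\sqrt{\mu_j})^2$. So, for every union $E$ of parts,
$$\sum_j\nu_j\ln\frac{\nu_j}{\mu_j}\ \geq\ \Big(\sqrt{\nu(E\mid B)}-\sqrt{\mu(E\mid B)}\Big)^2. \tag{1}$$

Consider a short query. Among the points with a given run, $V_i$ is empty or a level set. By Lemma 1, the parts inside $V_i$ have conditional $\mu$-measure $a\geq\delta-K/J\geq\delta/2$. If their conditional $\nu$-measure is $b$, the expected fall is at least
$$(\sqrt a-\sqrt b)^2+b\ \geq\ a/2\ \geq\ \delta/4 .$$

Consider a long query. By Lemmas 1 and 2, the parts that meet $E_{i,c}$ have conditional $\mu$-measure at most $\beta+K/J\leq2\beta$. Their conditional $\nu$-measure exceeds $4\beta$. By (1), the expected fall is at least $(2-\sqrt2)^2\beta\geq\rho\delta/4$.

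Fixing a half in step 5 is also a partition, so it does not raise the expected potential. The expected total charge on one path is thus at most $4(D+1)/\delta$. By Markov's inequality and a union bound over the paths, some node gives up with probability at most $1/4$.

*Many unusual halves are unlikely.* At a settled node, call the half $G_c$ *$i$-marked* if $x\in E_{i,c}$. Fix $i$ and $r$. For each node on the path to $r$, consider the event that the node is settled and its half *not* containing $r$ is $i$-marked.

Given the history up to settlement, this event has probability at most $4\beta$, because step 4 did not apply. It is decided before the next node starts, because that half has then been fixed. So at least $T/4$ of these events occur with probability at most $2^T(4\beta)^{T/4}$. The probability that this happens for some $i$ and $r$ is at most
$$m\,4^T(4\beta)^{T/4}=m\,(2^{10}\beta)^{T/4}=1/4 .$$

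*The remaining points are rejected.* Let $x$ avoid both bad events, and choose $i$ with $x\in V_i$. By Lemma 2, every settled node has an $i$-marked half. Select one such half at each settled node.

A path that does not reject $x$ consists of settled nodes. It turns away from the selected half at fewer than $T/4$ levels, and it is determined by the set of these levels. The number of such paths is at most
$$\sum_{j<T/4}\binom Tj\leq2^{H(1/4)T}\leq K^{5/6},$$
where $H$ is the binary entropy function. □

### 3.3 The Decomposition

**Theorem 1.** Let $K=2^T\geq2$ and $D\geq1$, and let $X\subseteq\Omega$ be an intersection of $m\ge1$ $\rho$-clauses. There are sets $X_1,\dots,X_K\supseteq X$ such that:

1. each $X_r$ is a disjoint union of at most $2^L$ $r$-rectangles, where
$$L=O\big(K^2D^2\,\rho\,m^{8/T}\log(K\rho m)\big)$$
and the implied constant is absolute;
2. the points outside $X$ that belong to more than $K^{5/6}$ of the sets $X_r$ have measure at most $e^{-D}$.

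*Proof.* Begin with $Y=\Omega\setminus X$. While $\mu(Y)\geq e^{-D}$, form the procedure for $Y$, and delete from $Y$ the points described in Lemma 3. Each round at least halves $Y$, so there are $O(D)$ rounds. Let $X_r$ be the set of points that no round rejects on the path to $r$. Then $X\subseteq X_r$, and item 2 holds.

For item 1, the party that holds all blocks except $x_r$ follows the path to $r$ in every round. It knows the blocks that are fixed in step 5. For each query it sends the kind of query and the index $i$, and for a short query also the state $s_{r-1}$. The holder of $x_r$ replies with the state $s_r$ or the map $\tau_r(\cdot,x_r)$, followed by the class of $x_r$ from Lemma 1. Both parties can then update the side $A_r$, and the first party can update all other sides.

A query costs $O(\log(m\rho J))=O(\log(K\rho m))$ bits per unit of charge. The charge at one node is below $Q+\rho\leq2Q$, and $Q=O(KD\rho\,m^{8/T})$. Multiplying by $T\leq K$ nodes and $O(D)$ rounds gives $L$. □

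Since $K^{5/6}<K$, intersecting all the sets $X_r$ gives the following.

**Corollary 1.** In the setting of Theorem 1, there is a set $X^+\supseteq X$ with $\mu(X^+\setminus X)\leq e^{-D}$ that is a disjoint union of at most $2^{KL}$ cylinder intersections.

## 4 Representing Aggregates by Counting and Finite-State Constraints

We now prove lower bounds for a target language that contains disequalities. Fix $0<\eta\leq1/4$ for the whole section. Constants may depend on $\eta$, and $n$ is assumed to be sufficiently large.

### 4.1 Admissible Constraints

**Definition 3.** Let $n$ atoms be divided into ordered blocks. Weights are *small* if they are integers of absolute value at most $n^{1/2-2\eta}$. A *small sum constraint* requires a sum with small weights to lie in an arbitrary set of integers.

A constraint is *admissible* if it is the disjunction of a threshold constraint with either a small sum constraint or a constraint with at most $n^{1-\eta}$ states.

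Every symmetric function of literals over distinct atoms is admissible. In particular, so is $COUNT\neq k$ over a set of atoms. A count may take $n+1$ values, but it usually lies in a much shorter interval.

**Lemma 4.** Let $\rho=\lfloor n^{1-\eta}\rfloor$. A conjunction of $m$ admissible constraints differs from some intersection of $m$ $\rho$-clauses on a set of measure at most $m\exp(-\Omega(n^{2\eta}))$.

*Proof.* For each small sum, take $\rho$ consecutive integers centered at its mean. Replace the condition on the sum by the condition modulo $\rho$ that agrees with it on these integers. The squares of the weights add up to at most $n^{2-4\eta}$. By Hoeffding's inequality, the sum leaves the interval with probability at most
$$2\exp\big(-2(\rho/2-1)^2/n^{2-4\eta}\big)=\exp(-\Omega(n^{2\eta})).\qquad\square$$

Let $\ell$ be a power of two, and put
$$T=\lfloor\tfrac12\log\log\ell\rfloor,\qquad K=2^T,\qquad n=K\ell .$$
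Block $r$ consists of the atoms $p_r(1),\dots,p_r(\ell)$. Note that $4^K=n^{o(1)}$.

**Theorem 2.** If $X$ is a conjunction of at most $n^{\eta T/32}$ admissible constraints over these atoms, then
$$|\mathbb E[1_X\cdot GIP_{K,\ell}]|\leq\exp(-n^{\eta/5}).$$

*Proof.* Let $m$ be the number of constraints. Apply Lemma 4, and then Corollary 1 with $D=n^{\eta/4}$. Since $m^{8/T}\leq n^{\eta/4}$, we have $KL\leq n^{1-\eta/4+o(1)}$. By Proposition 1, the correlation is at most
$$m\exp(-\Omega(n^{2\eta}))+e^{-D}+2^{KL}\exp(-\ell/4^K).$$
As $\ell/4^K=n^{1-o(1)}$, the bound follows. □

### 4.2 Encodings and Programs

Define
$$\mathit{JOIN}_n:\qquad COUNT(\{X\mid p_1(X),\dots,p_K(X)\})=\ell/2^K .$$
The intensional set is given by a conjunction of atoms. Liu and You restrict it to one atom, but the input languages of answer set solvers allow this form.

Under $\mu$ the count is binomial, and its mean $\ell/2^K$ is an integer and hence a most likely value. So $\mu(\mathit{JOIN}_n)\geq1/(\ell+1)$. Moreover, $GIP_{K,\ell}$ is constant on $\mathit{JOIN}_n$. Theorem 2 therefore bounds the measure of every conjunction contained in $\mathit{JOIN}_n$, which proves the next statement.

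**Corollary 2.** If $\mathit{JOIN}_n$ is a union of conjunctions, each with at most $n^{\eta T/32}$ admissible members, then there are at least $\exp(n^{\eta/5})/(\ell+1)$ conjunctions.

Call the atoms $p_r(j)$ *inputs*, and all other atoms *auxiliary*.

**Theorem 3.** There is $c>0$ with the following property. Consider an encoding of $\mathit{JOIN}_n$ with $s$ cases, $t$ auxiliary atoms and length at most $n^{c\log\log n}$. Suppose that each member of a case is a weight constraint, or becomes admissible whenever the auxiliary atoms are fixed. Then $t+\log s\geq n^c$.

*Proof.* Fix a case and an assignment to the auxiliary atoms. Split each weight constraint into its two bounds. This expresses $\mathit{JOIN}_n$ as a union of $s2^t$ conjunctions of admissible constraints. Since $T=\Theta(\log\log n)$, Corollary 2 applies when $c$ is small enough. □

A program can do more than an encoding, since it can negate defined atoms and use recursion. We say that a program $P$ *represents* $\mathit{JOIN}_n$ if no input occurs in a head and, for every set $I$ of inputs, $P\cup I$ has an answer set iff $I$ satisfies $\mathit{JOIN}_n$. Stable models may be used instead of answer sets.

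The *size* of $P$ is the number of its rules plus the total number of their body members. A rule is *compound* if its body has more than one member that is not a literal, or contains a two-sided weight constraint whose weights on the inputs are not small.

**Theorem 4.** There is $c>0$ with the following property. Let $P$ represent $\mathit{JOIN}_n$ under either semantics, with size at most $n^{c\log\log n}$. Suppose that every $SUM$, $COUNT$ or $AVG$ aggregate with operator $\neq$ has small weights on the inputs. If $P$ has $t$ auxiliary atoms and $u$ compound rules, then $t+u\geq n^c$.

*Proof.* Let $\sigma$ be the size of $P$. We may assume $t\leq n$. A *certificate* has two parts.

- The first is a list $h_1,\dots,h_k$ of distinct auxiliary atoms, each with a rule in whose head it occurs positively. Write $H=\{h_1,\dots,h_k\}$.
- The second selects a body member from every compound rule whose head is false in $H$. If this member is two-sided, one of its bounds is selected.

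There are at most $(t\sigma+1)^t(2\sigma+1)^u\leq(3n\sigma)^{t+u}$ certificates. A certificate is *valid for $I$* if:

(a) the body of its $j$-th rule holds from $I\cup\{h_1,\dots,h_{j-1}\}$ to $I\cup H$, for every $j$;

(b) every selected member or bound is false in $I\cup H$;

(c) every non-compound rule whose head is false in $H$ has a body that is false in $I\cup H$.

The facts $I$ can always be placed first in the listing of Section 2.2. Hence $P\cup I$ has an answer set, or a stable model, iff some certificate is valid for $I$.

Fix a certificate and regard these conditions as constraints on $I$. In (a), the inputs have the same values in all sets involved, so the auxiliary atoms contribute only constants. A literal or weight constraint gives at most two threshold constraints. A disequality on a small sum excludes a set of values of that sum. A $MIN$ or $MAX$ aggregate gives a constraint with four states.

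In (b), each selection gives one admissible constraint. In (c), the negated body is a disjunction of literals with at most one threshold constraint, small sum constraint or four-state constraint. It is admissible by Example 1.

So validity is a conjunction of at most $2t\sigma+\sigma\leq3n\sigma$ admissible constraints. For small $c$, Corollary 2 gives
$$(3n\sigma)^{t+u}\geq\exp(n^{\eta/5})/(\ell+1),$$
and therefore $t+u\geq n^{\eta/6}$. □

**Example 2.** Let $k=\ell/2^K$. The program
$$q(j)\leftarrow p_1(j),\dots,p_K(j)\qquad(1\leq j\leq\ell)$$
$$ok\leftarrow k\,[q(1)=1,\dots,q(\ell)=1]\,k\qquad\qquad\leftarrow\mathtt{not}\ ok$$
represents $\mathit{JOIN}_n$. It has linear size, no compound rule and $\ell+1$ auxiliary atoms. By Theorem 4, no polynomial-size program of this kind manages with $n^{o(1)}$ auxiliary atoms, even if it uses $COUNT\neq k$ freely. □

### 4.3 Circuits with Symmetric Gates

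If an error of $n^{-\Omega(\log n)}$ is acceptable, we need to intersect only a few of the sets in Theorem 1. This permits a much deeper tree, and so much longer conjunctions.

For this subsection, put
$$T=\lfloor(\eta/10)\log\ell\rfloor,\qquad K=2^T,\qquad n=KT\ell .$$
Each block $x_r$ is a 0/1 matrix with $T$ rows and $\ell$ columns. Following Razborov and Wigderson (1993), we compose the generalized inner product with parities. Let $f(x)$ be $GIP_{T,\ell}$ applied to the rows of $x_1\oplus\dots\oplus x_K$. This function is in P.

**Theorem 5.** There is $c>0$ such that every conjunction $X$ of at most $n^{c\log n}$ admissible constraints satisfies $|\mathbb E[1_X\cdot f]|\leq n^{-c\log n}$. Consequently, every depth-three circuit for $f$ with a majority gate on top, AND gates in the middle and admissible constraints at the bottom has $n^{\Omega(\log n)}$ wires.

*Proof.* Let $X$ have $m\leq n^{\eta T/32}$ members. By Lemma 4 we may assume that they are $\lfloor n^{1-\eta}\rfloor$-clauses. Apply Theorem 1 with $D=\log^2n$.

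Choose $T$ distinct blocks at random. A point that lies in at most $K^{5/6}$ of the sets $X_r$ lies in all the chosen ones with probability at most $K^{-T/6}$. So for some choice $r_1,\dots,r_T$, the set $X'=X_{r_1}\cap\dots\cap X_{r_T}$ contains $X$ and satisfies
$$\mu(X'\setminus X)\leq e^{-D}+2^{-T^2/6}=n^{-\Omega(\log n)} .$$

Fix all atoms except those in row $a$ of block $r_a$, for $a=1,\dots,T$. Then $f$ becomes $GIP_{T,\ell}$ with a constant vector added to each argument. The set $X'$ becomes a disjoint union of at most $2^{TL}$ cylinder intersections in these $T$ arguments. Using Proposition 1 and averaging over the fixed atoms,
$$|\mathbb E[1_{X'}\cdot f]|\leq2^{TL}\exp(-\ell/4^T).$$
Since $K\leq n^{\eta/10}$, we have $TL\leq n^{1-11\eta/20+o(1)}$, whereas $\ell/4^T=n/(TK^3)\geq n^{1-3\eta/10-o(1)}$. This proves the correlation bound.

Now suppose that $f(x)=1$ iff at least $\theta$ of the conjunctions $C_1,\dots,C_s$ hold, where $0\leq\theta\leq s+1$ is an integer and each $C_j$ has at most $n^{c\log n}$ members. Then
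$$f\cdot\Big(2\sum_j1_{C_j}-2\theta+1\Big)\geq1$$
everywhere. The correlation bound applies also to $X=\Omega$, so taking expectations gives $1\leq(4s+1)\,n^{-c\log n}$. The same argument applies to $-f$. □

**Remark.** One circuit may mix symmetric gates without repeated inputs, threshold gates with real weights, and gates $\sum_j a_jx_j\bmod M\in S$ with arbitrary integer coefficients. The set $S$ and the modulus $M\leq n^{1-\eta}$ may differ from gate to gate. Taking $\theta=1$ covers an OR gate on top.

## 5 Representing Disequalities by Weight Constraints

We turn to the first question of the introduction. The answer also shows that the target language of Section 4 is strictly more succinct than weight constraints alone.

Let $q$ be a large prime, and put $T=\lfloor\frac12\log\log q\rfloor$ and $K=2^T$. Take predicates $p_1,\dots,p_q$ with $K(q-1)$ ground atoms each, so that $n=Kq(q-1)$. Let $\mathit{NEQ}_n$ be the conjunction of the $Kq$ aggregates
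$$COUNT(\{X\mid p_j(X)\})\neq aq\qquad(1\leq j\leq q,\quad 0\leq a<K).$$
It says that no count is divisible by $q$.

**Theorem 6.** There is an absolute constant $c>0$ such that, for all large $q$, the following holds. If an encoding of $\mathit{NEQ}_n$ by weight constraints with real weights has $s$ cases, $t$ auxiliary atoms and length at most $n^{c\log\log n}$, then $t+\log s\geq n^c$.

*Proof.* Give each of $K$ blocks $q-1$ atoms of every predicate. Consider only those sets of atoms in which the true atoms of $p_j$ in block $r$ form an initial segment, and let $x_{rj}$ be its length. These sets form the product $\Omega=(\mathbb Z_q^{\,q})^K$.

Let $Z_i$ be the set of points with $\sum_rx_{rj}\equiv0\pmod q$ for exactly $i$ indices $j$. Thus $Z_0$ is the set of models of $\mathit{NEQ}_n$ in $\Omega$. For $1\leq i\leq q$,
$$\mu(Z_i)=\binom qi q^{-i}(1-1/q)^{q-i}\geq i^{-i}/4 .$$

Let $X\subseteq Z_0$ be an intersection of at most $q^{T/200}$ threshold constraints, and put $h=\lfloor q^{1/100}\rfloor$. We will show that
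$$\mu(X\mid Z_0)\leq4\cdot2^{-h}. \tag{2}$$
This suffices, because for small $c$ the encoding covers $Z_0$ by $s2^t$ such sets.

Apply Corollary 1 with $\rho=1$ and $D=q^{1/50}$. Then $KL\leq q^{2/25+o(1)}$. So $X^+$ is a disjoint union of at most $2^d$ cylinder intersections, where $d=\lceil q^{1/10}\rceil$. Define $P(i)=\mu(X^+\mid Z_i)$. Since $X$ misses $Z_i$ for $i\geq1$,
$$P(i)\leq4h^he^{-D}\qquad(1\leq i\leq h). \tag{3}$$

*A reduction from set intersection.* Let $S_1,\dots,S_K\subseteq\{1,\dots,q\}$ have exactly $i$ common elements. Choose, uniformly and independently, a permutation $\kappa$ of $\{1,\dots,q\}$, nonzero residues $c_j$, and residues $w_{rj}$ subject to $\sum_rw_{rj}=0$ for each $j$. Put
$$x_{r,\kappa(j)}=\begin{cases}w_{rj}&\text{if }j\in S_r,\\ w_{rj}+c_j&\text{otherwise.}\end{cases}$$
Column $\kappa(j)$ sums to $c_j$ times the number of sets that omit $j$. As $K<q$, this sum is zero when $j$ is a common element, and is a uniform nonzero residue otherwise. Given its sum, each column is uniform. Hence $x$ is uniform in $Z_i$.

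For fixed random choices, block $r$ depends only on $S_r$. The preimage of a cylinder intersection is therefore a cylinder intersection.

*Approximation by a polynomial.* Put $b=\lfloor q^{1/4}\rfloor$ and $\lambda=\lfloor q^{3/4}\rfloor$, so that $b\lambda\leq q$ and $2^K/\sqrt\lambda\leq1/(4b)$. For $z\in\{0,1\}^b$, draw tuples from $\pi_{z_1},\dots,\pi_{z_b}$ on disjoint subsets of $\{1,\dots,q\}$, and let $S_r$ be the union of their $r$-th sets. The reduction sends this instance into $X^+$ with probability $g(z)=P(|z|)$.

For nonempty $U\subseteq\{1,\dots,b\}$, consider the Fourier coefficient
$$\hat g(U)=\mathbb E_z\big[(-1)^{\sum_{j\in U}z_j}g(z)\big].$$
Fix the random choices of the reduction, and the bits and tuples outside $U$. Proposition 2 then gives $|\hat g(U)|\leq2^d(4b)^{-|U|}$. Deleting the terms with $|U|>d$ thus changes $g$ by at most
$$2^d\sum_{j>d}b^j(4b)^{-j}\leq2^{-d}$$
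at every point. What remains is symmetric and has degree at most $d$. So there is a polynomial $F$ in one variable, of degree at most $d$, with
$$|F(i)-P(i)|\leq2^{-d}\qquad(i=0,\dots,b). \tag{4}$$

*Extrapolation to zero.* Let $M$ be the maximum of $|F|$ on the real interval $[0,b]$. By Markov's inequality for polynomials, differentiating a polynomial of degree at most $d$ multiplies its maximum absolute value on this interval by at most $2d^2/b$. This factor is at most $1/2$ for large $q$.

Since $|F|\leq2$ at the integers of the interval, we get $M\leq2+M/4$, and so $M\leq3$. Hence $|F^{(h)}|\leq3\cdot2^{-h}$ on $[0,b]$. The $h$-th finite difference of $F$ at 0 equals a value of $F^{(h)}$ in $[0,h]$. Therefore
$$\Big|\sum_{i=0}^h(-1)^i\binom hiF(i)\Big|\leq3\cdot2^{-h}.$$
Combining this with (3) and (4),
$$P(0)\leq3\cdot2^{-h}+2^h\big(4h^he^{-D}+2^{-d}\big)\leq4\cdot2^{-h}.$$
As $X\subseteq X^+$, inequality (2) follows. □

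The negation of $\mathit{NEQ}_n$ is a disjunction of $Kq$ two-sided weight constraints. This gives a separation of two circuit classes.

**Corollary 3.** The functions $\mathit{NEQ}_n$ have polynomial-size $\mathrm{AND}\circ\mathrm{OR}\circ\mathrm{THR}$ circuits with unit weights. They require $\mathrm{OR}\circ\mathrm{AND}\circ\mathrm{THR}$ circuits of size $n^{\Omega(\log\log n)}$, even with real weights.

**Remark.** One auxiliary atom per aggregate, choosing between $<$ and $>$, gives an encoding of $\mathit{NEQ}_n$ of length $2Kq$. So the number of auxiliary atoms needed at polynomial size is $n^{\Theta(1)}$. Theorem 6 concerns encodings and does not extend to programs. A program can test $\mathit{NEQ}_n$ on input facts by forbidding each equality with a separate rule.

## 6 Comparison to Earlier Lower Bounds

For one conjunction of linear inequalities without auxiliary variables, exponential lower bounds go back to Jeroslow (1975); see also Kaibel and Weltge (2015). Kane (2014) bounds the average sensitivity of an intersection of halfspaces, which yields only polynomial bounds on the number of cases. Hansen and Podolskii (2015) characterize $\mathrm{AND}\circ\mathrm{OR}\circ\mathrm{THR}$ circuits by systems of max-plus inequalities.

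The closest work to Section 4 is that of Chattopadhyay and Wigderson (2009) and Chattopadhyay and Lovett (2011). They prove exponential bounds for majorities of conjunctions of modular gates with a fixed modulus. Their bounds are larger than ours and put no limit on the length of a conjunction. Ours allow moduli that grow almost linearly and vary between gates, as well as symmetric gates and threshold gates.

Williams (2014) and Murray and Williams (2018) treat much larger circuit classes, but their hard functions lie in nondeterministic exponential or quasi-polynomial time. Lovett and Srinivasan (2011) allow any constant depth but fewer than $n$ symmetric gates. Tomar (2026) proves exponential bounds for depth-two circuits with threshold gates below a linear, modular or low-degree top gate.

Several of our tools have known origins.

- Cylinder intersections were applied to threshold circuits by Håstad and Goldmann (1991) and by Razborov and Wigderson (1993). In those circuits the AND gates are at the bottom. Here each gate below an AND may read the whole input, and Theorem 1 is what handles this.
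- Covering a small rectangle by its smaller side appears in the treatment of disjointness under product distributions by Babai et al. (1986).
- Refining a partition until no test tells two measures apart is the regularity argument of Frieze and Kannan (1999), used here with entropy.
- The last step of Theorem 5 is the discriminator argument of Hajnal et al. (1993).
- Approximating an acceptance probability by a polynomial in the size of an intersection, as in Theorem 6, follows Razborov (2003) and Sherstov (2016).

## 7 Conclusion

A conjunction of threshold and finite-state constraints can be approximated, with very small error, by an intersection of a few sets of low communication complexity. The number of constraints enters the cost only through the factor $m^{8/T}$ and a logarithm. We drew two conclusions for the translation of aggregates. The cases caused by $COUNT\neq k$ cannot be removed at polynomial size without polynomially many auxiliary atoms. And making all counting aggregates primitive still leaves a natural aggregate that needs polynomially many auxiliary atoms.

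Three limits remain. Our bounds on total size are at most quasi-polynomial. Programs with many compound rules are not covered. Nor are long conjunctions of $SUM\neq k$ with large weights. The last case appears to need a different method: the set $Z_0$ of Section 5 is an intersection of $q$ constraints with $q$ states, so the proof of Theorem 6 shows that the factor $\rho$ in Theorem 1 cannot be reduced to $\rho^{o(1)}$.
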